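# A Short Proof for Parallel Non-Monotone Submodular Maximization under a Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Tran, Pham, Ha and Pham (IJCAI 2024) gives a $(7+\epsilon)$-approximation for non-monotone submodular maximization under a knapsack constraint in $O(\log n)$ adaptive rounds and $O(nk\log^2 n)$ queries. Here $n$ is the size of the ground set and $k$ is the largest size of a feasible set. We give a short, self-contained proof of this guarantee by means of a simpler algorithm. It grows one set, tosses a fair coin for each element it draws, and deletes harmful elements at the end. The proof consists of four elementary lemmas, and it yields the better factor $5+\epsilon$.

## 1 Introduction

Data summarization, revenue maximization and weighted cut problems often call for a valuable set of items within a budget. When the value has diminishing returns, they are instances of Submodular Maximization under a Knapsack constraint (SMK).

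An instance consists of a ground set $V$ of size $n$, a non-negative submodular function $f$ that need not be monotone, positive costs $c(e)$, and a budget $B$. The goal is to maximize $f(S)$ subject to $c(S)\le B$. Since evaluating $f$ can be slow, one counts both the queries to $f$ and the sequential rounds in which they are asked. The number of rounds is the *adaptivity* [Balkanski and Singer, 2018].

Table 1 lists the relevant results. To our knowledge, the best factor stated so far for $O(\log n)$ adaptivity is in Theorem 4.1 of [Tran et al., 2024]. For constant $\epsilon\in(0,1/7)$, it gives $\mathbb E[f(S)]\ge(1/7-\epsilon)\mathsf{OPT}$ with $O(nk\log^2n)$ queries.

Its proof relies on three earlier algorithms: the $(8+\epsilon)$-approximation and the RandBatch procedure of [Cui et al., 2023], and the unconstrained maximizer of [Chen et al., 2019]. It then compares two interleaved solutions through several pages of nested cases. *Can this guarantee be proved directly from submodularity?*

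| Reference | Factor | Adaptivity | Queries |
|---|---|---|---|
| [Pham et al., 2023] | $4+\epsilon$ | $O(n)$ | $O(n)$ |
| [Ene et al., 2019] | $e+\epsilon$ | $O(\log^2 n)$ | $\mathrm{poly}(n)$ |
| [Amanatidis et al., 2021] | $9.465+\epsilon$ | $O(\log n)$ | $\tilde O(n^2)$ |
| [Cui et al., 2023] | $8+\epsilon$ | $O(\log n)$ | $\tilde O(nk)$ |
| AST [Tran et al., 2024] | $7+\epsilon$ | $O(\log n)$ | $O(nk\log^2 n)$ |
| **Algorithm 1 (this paper)** | $5+\epsilon$ | $O(\log n)$ | $O(nk\log n\log 2k)$ |

*Table 1: Results for non-monotone SMK with constant $\epsilon$. The notation $\tilde O$ omits polylogarithmic factors.*

**Our contributions.** We prove that $\mathbb E[f(S)]\ge(1/5-\epsilon)\mathsf{OPT}$ is attainable within the same bounds on rounds and queries. Both bounds hold in every execution, and no earlier result is used without proof.

We read the theorem of Tran et al. as asserting that an algorithm with its three guarantees exists, and we analyze a new algorithm rather than their AST. Some change of algorithm is necessary, because AST exactly as printed can lose almost all of the optimal value (Appendix B).

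**New technical approach.** Three choices keep the proof short.

1. *Each element has its own coin.* In expectation, the optimal elements that the coins reject are worth as much as those they accept. This removes the second solution and the unconstrained maximizer.
2. *Harmful elements are deleted last.* Negative marginal gains then need no control while sampling, so one stopping rule replaces RandBatch and its analysis.
3. *Thresholds have a small additive term.* This bounds the number of rounds for arbitrary costs, so very cheap elements need no separate treatment.

The first two ideas come from the works credited below. Our contribution is their combination with the third, and the resulting analysis.

## 2 Related Works

Among sequential algorithms, Feldman et al. [2017] analyzed greedy selection with one coin per element, and Amanatidis et al. [2020] extended it to SMK. Han et al. [2021] and Pham et al. [2023] reached the factor $4+\epsilon$ with random acceptance. Liu and Zhang [2026] matched this factor deterministically with linearly many queries. We borrow two ideas from this line of work: charging rejected elements to accepted ones, and setting aside the costliest optimal element. Decreasing thresholds go back to [Badanidiyuru and Vondrák, 2014].

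Among parallel algorithms, Balkanski et al. [2019] introduced *adaptive sequencing*, which tests all prefixes of a random sequence in one round. Amanatidis et al. [2021] and Cui et al. [2023] applied it to non-monotone SMK with two stopping rules, one for the cost of the remaining candidates and one for negative gains. Our rule is a variant of the first. RandBatch is the closest earlier procedure to ours, but it tosses one coin for an entire batch. Like Tran et al. [2024], we keep the adaptivity logarithmic by visiting only a constant number of thresholds in sequence.

For a cardinality constraint, Chen and Kuhnle [2024] keep elements of negative gain in a working set and omit them from the solution. We use the same device.

## 3 Preliminaries

Write $X+e=X\cup\{e\}$ and $f(T|X)=f(T\cup X)-f(X)$, and omit braces around single elements. The function $f:2^V\to\mathbb R_{\ge0}$ is *submodular* if $f(e|X)\ge f(e|Y)$ whenever $X\subseteq Y$ and $e\notin Y$. As in [Tran et al., 2024], we assume $f(\emptyset)=0$. For disjoint $T$ and $X$, adding the elements of $T$ one at a time gives

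$$f(T|X)\le f(T)\qquad\text{and}\qquad f(T|X)\le\sum_{e\in T}f(e|X).$$

Any function $w$ defined on elements, such as the cost, extends to sets by $w(T)=\sum_{e\in T}w(e)$. A set is *feasible* if its cost is at most $B$. The largest size $k$ of a feasible set is found by sorting the costs. We discard all elements of cost above $B$. We may assume that some $f(e)$ is positive, since otherwise $\emptyset$ is optimal.

Fix an optimal solution $O$, and let $\mathsf{OPT}=f(O)$. Let $r$ be a costliest element of $O$, and put $O'=O\setminus\{r\}$.

**Definition 1 (Adaptivity).** An algorithm has adaptivity $t$ if it asks its queries in $t$ rounds of polynomial size, where each query depends only on random bits and on answers from earlier rounds.

The following standard fact handles non-monotonicity. Its short proof is in Appendix A.

**Lemma 1** ([Buchbinder et al., 2014]). *Let $T\subseteq V$ be fixed. Let $Z$ be a random set that contains each element with probability at most $1/2$, not necessarily independently. Then $\mathbb E[f(Z\cup T)]\ge f(T)/2$.*

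## 4 Proposed Algorithm

Algorithm 1 sets $\eta=\epsilon/3$ and tries several guesses $\Gamma$ of $\mathsf{OPT}$ in parallel. For each guess it keeps a working set $X$ and the set $U\supseteq X$ of all elements drawn so far. It passes through the *levels* $i=\Delta,\Delta-1,\dots,0$. At level $i$, the *price* of an element $e$ is

$$p_i(e)=\eta\Gamma\Big(\frac{i\,c(e)}{B}+\frac1n\Big).$$

An element $e$ *fits* if $c(X+e)\le B$. It is *live* if it belongs to

$$\mathrm{Live}_i=\{e\in V\setminus U:\ e\text{ fits and } f(e|X)\ge p_i(e)\}.$$

This set always refers to the current $X$ and $U$. Within a level it can only shrink, because $X$ and $U$ grow and $f$ is submodular.

**Algorithm 1: Threshold selection with coins**

```
Input: an instance (f, V, B) and a parameter ε
 1: η ← ε/3,  Δ ← ⌈4/η⌉,  e_max ← an element maximizing f(e)
 2: for each Γ in {2^j · f(e_max) : j = 0, ..., ⌈log₂ k⌉}, in parallel, do
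 3:     X ← ∅,  U ← ∅
 4:     for i = Δ down to 0 do
 5:         while Live_i ≠ ∅ do
 6:             L ← Live_i
 7:             while (1+η) · p_i(Live_i) ≥ p_i(L) do
 8:                 draw e uniformly from L \ U,  U ← U + e
 9:                 toss a fair coin; if heads and e fits, X ← X + e
10:     S_Γ ← the elements of X whose marginal gain was positive on insertion
11: return the set S of largest value among {e_max} and the sets S_Γ
```

One pass through Lines 6–9 is a *batch*. The list $L$ is frozen during a batch, which allows the batch to run in parallel. A drawn element may therefore no longer be live, but the batch stops once such elements carry a noticeable share of the price.

Before every draw we have $\emptyset\ne\mathrm{Live}_i\subseteq L\setminus U$, so Line 8 is well defined. The set $X$ stays feasible, so $S$ is feasible too.

We first count rounds and queries.

**Lemma 2.** *For each guess, Lines 3–10 can be implemented in $O(\eta^{-2}\log(n/\eta))$ rounds of $O(nk)$ queries each.*

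*Proof.* A live element satisfies $\eta\Gamma/n\le p_i(e)\le f(e)\le\Gamma$. Hence $\eta\Gamma/n\le p_i(L)\le n\Gamma$ in every batch. By Line 7, $p_i(L)$ falls by a factor greater than $1+\eta$ between consecutive batches of a level. Each of the $\Delta+1$ levels therefore has at most $1+\log_{1+\eta}(n^2/\eta)$ batches.

A batch takes one round, as follows. Choose in advance a uniformly random order of $L$ and a coin for each of its elements. Apply Line 9 along the whole order, ignoring Line 7. This needs no queries, and it produces a chain of at most $k+1$ distinct feasible sets. Query $f(Y)$ and $f(Y+e)$ for every set $Y$ in the chain and every $e\in V$.

The answers determine $\mathrm{Live}_i$ after each draw, and hence the point at which Line 7 stops. Discarding the later draws reproduces Lines 7–9 exactly. The answers also give the marginal gains needed in Line 10 and at the start of the next batch or level. For the first batch, these are known from Line 1. ∎

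From now on we analyze the sequential description in Algorithm 1, for one fixed guess $\Gamma$. We use the following notation.

- $A$ is the final value of $X$, and $X_{<e}$ is its value just before $e$ is drawn.
- The *gain* of $e$ is $g(e)=\max\{f(e|X_{<e}),0\}$ if $e$ is drawn and fits at that time. Otherwise $g(e)=0$.
- The *debt* of $e$ is $d(e)=p_i(e)$ if $e$ is drawn at level $i$ and was not live just before the draw. Otherwise $d(e)=0$.

The gain of a live element covers its price, and $p_i(e)$ increases with $i$. Therefore

$$p_i(e)\le g(e)+d(e)\quad\text{for every $e$ drawn at a level at least $i$.}\tag{1}$$

The next lemma relates gains to the output and shows that the total debt is small.

**Lemma 3.**

- **a)** *At all times, $f(X)\le g(A)\le f(S_\Gamma)$.*
- **b)** *For every fixed $T\subseteq V$, $\ \mathbb E[g(T\setminus A)]=\mathbb E[g(T\cap A)]$.*
- **c)** *$\mathbb E[d(V)]\le2\eta\,\mathbb E[g(A)]$.*

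*Proof.* **a)** We have $f(X)=\sum_{e\in X}f(e|X_{<e})\le g(A)$. By submodularity,

$$f(S_\Gamma)=\sum_{e\in S_\Gamma}f(e|X_{<e}\cap S_\Gamma)\ge\sum_{e\in S_\Gamma}f(e|X_{<e})=g(A).$$

**b)** An element $e$ is drawn at most once, and $g(e)$ is determined before its coin is tossed. If $g(e)>0$, then $e$ fits, so it enters $A$ exactly when the coin shows heads. Thus $\mathbb E[g(e)\mathbf 1_{e\notin A}]=\mathbb E[g(e)\mathbf 1_{e\in A}]$. Sum over $e\in T$.

**c)** Condition on the history before some draw, and let $i$ be the current level. The drawn element $e$ is uniform in $L\setminus U\supseteq\mathrm{Live}_i$. By Line 7, the conditional expectations satisfy

$$\mathbb E[d(e)]\le\frac{p_i(L)-p_i(\mathrm{Live}_i)}{|L\setminus U|}\le\eta\,\frac{p_i(\mathrm{Live}_i)}{|L\setminus U|}\le\eta\,\mathbb E[g(e)].$$

There are at most $n$ draws, and the history determines whether another one occurs. Summing over the draws gives $\mathbb E[d(V)]\le\eta\,\mathbb E[g(V)]$. By b), $\mathbb E[g(V)]=2\,\mathbb E[g(A)]$. ∎

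We now compare the working set with $O'$. This step involves no probability.

**Lemma 4.** *If $\Gamma\ge\mathsf{OPT}$, then in every execution there is a set $X^*\subseteq A$ with*

$$f(X^*\cup O')\le g(A)+g(O'\setminus A)+g(A\setminus O')+d(V)+2\eta\Gamma .$$

*Proof.* Let $b=\max\{c(O'),B/2\}$. Every $e\in O'$ satisfies $c(e)\le c(r)\le B-c(O')$, and hence also $c(e)\le B/2$. So every element of $O'$ fits as long as $c(X)\le b$.

Let $X^*$ and $U^*$ be the values of $X$ and $U$ just after $c(X)$ first exceeds $b$. If this never happens, let them be the final values. Put $R=O'\setminus U^*$.

Consider $e\in(O'\cap U^*)\setminus X^*$. It was drawn while $c(X)\le b$, so it fitted, and $f(e|X^*)\le g(e)$. It is never drawn again, so $e\notin A$. Submodularity and Lemma 3a now give

$$f(X^*\cup O')\le g(A)+g(O'\setminus A)+f(R|X^*).$$

It remains to show that $f(R|X^*)\le g(A\setminus O')+d(V)+2\eta\Gamma$.

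Suppose that a level $j$ ends with $c(X)\le b$. At that time $X\subseteq X^*$, and each $e\in R$ is undrawn, fits, and is not live. Hence $f(e|X^*)\le f(e|X)<p_j(e)$, and so

$$f(R|X^*)\le p_j(R).\tag{2}$$

**Case 1: $c(X)$ never exceeds $b$.** By (2), $f(R|X^*)\le p_0(R)\le\eta\Gamma$.

**Case 2: $c(X)$ first exceeds $b$ at a level $i<\Delta$.** Since $c(X^*)>c(O')$, we have $c(R)\le c(O'\setminus X^*)\le c(X^*\setminus O')$. Applying (2) with $j=i+1$, and then (1), gives

$$f(R|X^*)\le\eta\Gamma\,\frac{i\,c(R)}{B}+2\eta\Gamma\le p_i(X^*\setminus O')+2\eta\Gamma\le g(A\setminus O')+d(V)+2\eta\Gamma .$$

**Case 3: $c(X)$ first exceeds $b$ at level $\Delta$.** By (1) and $c(X^*)>B/2$,

$$g(A)+d(V)\ge p_\Delta(X^*)\ge\eta\Gamma\Delta/2\ge2\Gamma .$$

Lemma 3a gives $g(A)\le\mathsf{OPT}\le\Gamma$. As $R$ is feasible, it follows that $d(V)\ge\Gamma\ge f(R)\ge f(R|X^*)$. ∎

Taking expectations in Lemma 4 gives the main result.

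**Theorem 4.1.** *For every constant $\epsilon\in(0,1/5)$, Algorithm 1 uses $O(\log n)$ adaptive rounds and $O(nk\log n\log2k)$ queries in every execution. It returns a feasible set $S$ with*

$$\mathbb E[f(S)]\ge(1/5-\epsilon)\,\mathsf{OPT}.$$

*In particular, it achieves $\mathbb E[f(S)]\ge(1/7-\epsilon)\mathsf{OPT}$ with $O(\log n)$ adaptivity and $O(nk\log^2n)$ queries.*

*Proof.* Lines 1 and 11 take one round each, and the $O(\log2k)$ guesses run in parallel. By Lemma 2, the algorithm uses $O(\epsilon^{-2}\log(n/\epsilon))$ rounds and $O(\epsilon^{-2}nk\log(n/\epsilon)\log2k)$ queries.

Since $f(e_{\max})\le\mathsf{OPT}\le kf(e_{\max})$, some guess satisfies $\mathsf{OPT}\le\Gamma\le2\,\mathsf{OPT}$. Fix this guess and put $G=\mathbb E[g(A)]$. By Lemma 3a, $G\le\mathbb E[f(S)]\le\mathsf{OPT}$. By Lemma 3b,

$$\mathbb E[g(O'\setminus A)+g(A\setminus O')]=\mathbb E[g(A\cap O')+g(A\setminus O')]=G.$$

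An element lies in $X^*$ only if its single coin shows heads, so Lemma 1 applies to $X^*$. Together with Lemmas 4 and 3c, it gives

$$\tfrac12f(O')\le\mathbb E[f(X^*\cup O')]\le2G+2\eta G+2\eta\Gamma\le2\,\mathbb E[f(S)]+6\eta\,\mathsf{OPT}.$$

Finally, $f(r)\le f(e_{\max})\le f(S)$, so

$$\mathsf{OPT}\le f(r)+f(O')\le5\,\mathbb E[f(S)]+12\eta\,\mathsf{OPT}.$$

With $\eta=\epsilon/3$, this yields $\mathbb E[f(S)]\ge\frac{1-4\epsilon}{5}\mathsf{OPT}\ge(1/5-\epsilon)\mathsf{OPT}$. ∎

## 5 Conclusions

One working set, one coin per element and one stopping rule give a $(5+\epsilon)$-approximation for non-monotone SMK in $O(\log n)$ rounds. This implies the guarantee stated by Tran et al. [2024]. We have not evaluated the algorithm experimentally.

The analysis pays a factor $4$ for $O'$ and one more unit for the element $r$. It would be interesting to know whether an equally short argument reaches $4+\epsilon$ with the same numbers of rounds and queries.

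## References

- G. Amanatidis, F. Fusco, P. Lazos, S. Leonardi, R. Reiffenhäuser. Fast adaptive non-monotone submodular maximization subject to a knapsack constraint. *NeurIPS*, 2020. arXiv:2007.05014.
- G. Amanatidis, F. Fusco, P. Lazos, S. Leonardi, A. Marchetti-Spaccamela, R. Reiffenhäuser. Submodular maximization subject to a knapsack constraint: Combinatorial algorithms with near-optimal adaptive complexity. *ICML*, 2021. Revised in *Theoretical Computer Science* 1060:115629, 2026.
- A. Badanidiyuru, J. Vondrák. Fast algorithms for maximizing submodular functions. *SODA*, 2014.
- E. Balkanski, A. Rubinstein, Y. Singer. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. *STOC*, 2019.
- E. Balkanski, Y. Singer. The adaptive complexity of maximizing a submodular function. *STOC*, 2018.
- N. Buchbinder, M. Feldman, J. Naor, R. Schwartz. Submodular maximization with cardinality constraints. *SODA*, 2014.
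- L. Chen, M. Feldman, A. Karbasi. Unconstrained submodular maximization with constant adaptive complexity. *STOC*, 2019.
- Y. Chen, A. Kuhnle. Practical and parallelizable algorithms for non-monotone submodular maximization with size constraint. *JAIR*, 2024.
- S. Cui, K. Han, J. Tang, H. Huang, X. Li, A. Zhiyuli. Practical parallel algorithms for submodular maximization subject to a knapsack constraint with nearly optimal adaptivity. *AAAI*, 2023. Extended version: arXiv:2308.10656.
- A. Ene, H. L. Nguyen, A. Vladu. Submodular maximization with matroid and packing constraints in parallel. *STOC*, 2019.
- M. Feldman, C. Harshaw, A. Karbasi. Greed is good: Near-optimal submodular maximization via greedy optimization. *COLT*, 2017.
- K. Han et al. Approximation algorithms for submodular data summarization with a knapsack constraint. *Proc. ACM Meas. Anal. Comput. Syst.*, 2021.
- Z. Liu, Z. Zhang. Linear-query deterministic approximation for non-monotone submodular maximization under a knapsack constraint. arXiv:2609.25679, 2026.
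- C. V. Pham, T. D. Tran, D. T. K. Ha, M. T. Thai. Linear query approximation algorithms for non-monotone submodular maximization under knapsack constraint. *IJCAI*, 2023. arXiv:2305.10292.
- T. D. Tran, C. V. Pham, D. T. K. Ha, P. N. H. Pham. Improved parallel algorithm for non-monotone submodular maximization under knapsack constraint. *IJCAI*, pages 1961–1969, 2024. arXiv:2409.04415.

## Appendix

### A Proof of Lemma 1

The function $h(Y)=f(Y\cup T)$ is non-negative and submodular. Number the elements so that $q_j=\Pr[e_j\in Z]$ is non-increasing in $j$. Put $q_{n+1}=0$ and $V_j=\{e_1,\dots,e_j\}$, with $V_0=\emptyset$. By submodularity,

$$h(Z)\ge h(\emptyset)+\sum_{j:\,e_j\in Z}\big(h(V_j)-h(V_{j-1})\big).$$

Taking expectations and regrouping the terms gives

$$\mathbb E[h(Z)]\ge(1-q_1)h(\emptyset)+\sum_{j=1}^n(q_j-q_{j+1})h(V_j)\ge\tfrac12f(T).\qquad∎$$

### B The AST Algorithm as Printed

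This appendix is not needed for Theorem 4.1. It shows why the theorem of [Tran et al., 2024] cannot be proved for their pseudocode verbatim. We use the notation of their Algorithm 1, with $\alpha=1/7$, $\epsilon\in(0,1/7)$ and $\delta\in(0,1/8)$.

Let $B=1$, $K=5/(1-8\delta)$ and $n\ge K$, and let $f$ be additive. One element $x$ has value $K$ and cost $2\epsilon/n$. The other $n-1$ elements have value $1$ and cost $\epsilon/n$, so they form the set $V_0$ of cheap elements. The whole ground set is feasible, so $n\le\mathsf{OPT}\le2n$.

The first threshold of AST is at most $\frac{16n}{7(1-8\delta)\epsilon}$, which is below the density $\frac{5n}{2(1-8\delta)\epsilon}$ of $x$. Hence $X=X_1=\{x\}$ and $Y=\emptyset$. Now $c(X_1\cup V_0)=(n+1)\epsilon/n>\epsilon B$, so the test in their Line 16 fails and the unconstrained maximizer is not called. Every remaining candidate has at most two elements. Therefore $f(S)/\mathsf{OPT}\le(K+1)/n$, which tends to $0$.

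Relaxing that test removes this example. We make no claim about AST after such a repair.
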